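# Moderate Deviations for Current Status Tests: Intermediate Efficiency of Score versus Likelihood Ratio Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Wellner (2005) showed that three score statistics for testing $F(t_0)=\theta_0$ with current status data share a parameter-free null limit, which differs from that of the likelihood ratio statistic. We carry their theorem into the tails. Under their assumption of continuous positive densities near $t_0$, the null probability of exceeding $x$ is $\exp\{-(\kappa+o(1))x/2\}$ whenever $x\to\infty$ and $x=o(n)$. For the score statistics $\kappa=1+2/\sqrt3$, while for the likelihood ratio statistic $\kappa>1$ solves $3(\kappa-1)^2(\kappa+1)=4$. If the densities are Lipschitz at $t_0$, the limiting tail probabilities have vanishing relative error for $x=o(n^{1/4})$ bounded away from zero, and this range cannot be extended upwards in general.

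These results yield a strict power comparison. Let the level tend to zero, and let the alternatives approach the null with a continuous local shape that is unbounded in both directions. Then the likelihood ratio test needs about $1.266$ times as many observations as any of the score tests, whatever the shape. We also prove Banerjee and Wellner's continuity conjecture, disprove their stochastic ordering conjecture, and disprove their local unbiasedness conjecture at small levels.

KEYWORDS: Cramér range, greatest convex minorant, intermediate efficiency, likelihood ratio statistic, moderate deviations, score statistic

## 1 Introduction

In regular models the likelihood ratio, score and Wald tests agree to first order. For the value of a monotone function at a point they do not, so the choice among them matters. We examine this choice for current status data.

**Current Status Data:** A failure time $X\sim F$ is inspected once, at an independent time $T\sim G$. Both $F$ and $G$ are continuous distribution functions on $(0,\infty)$. The data are $n$ independent copies $(\Delta_i,T_i)$ of $(1\{X\le T\},T)$, and the parameter of interest is $F(t_0)$.

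Banerjee and Wellner (2001) found the null limit $\mathbb D$ of the likelihood ratio statistic. Banerjee and Wellner (2005), cited below as BW, introduced three score statistics and found their null limit $\mathbb T$. Their simulations suggested that a score test can be the more powerful one, but their limit theorems did not decide the question.

Likelihood ratio theory has since been extended to other models by Banerjee (2007) and Groeneboom and Jongbloed (2015), and Deng, Han and Zhang (2021) found a different pivot. The refinements of weak convergence closest to ours concern the estimator itself. Gao, Xiong and Zhao (2018) proved self-normalized Cramér-type moderate deviations for the current status MLE, and Han and Kato (2022) proved Berry–Esseen bounds for isotonic least squares. We know of no published moderate deviation theorem for the score statistics, or determination of their efficiency relative to the likelihood ratio test.

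This paper supplies both. Section 2 defines the statistics. Section 3 strengthens the score and likelihood ratio parts of Theorem 3.1 of BW and identifies the tail exponents. Section 4 treats the conjectures of BW on local alternatives. Section 5 computes relative efficiencies at small levels against nearby alternatives. Conclusions are in Section 6 and all proofs are in Section 7.

## 2 The Test Statistics

Fix $t_0>0$ and $\theta_0\in(0,1)$, and put $\sigma^2=\theta_0(1-\theta_0)$. We test $H_0:F(t_0)=\theta_0$ against $F(t_0)\ne\theta_0$. The first assumption below is that of BW. The second is used only where stated.

**Assumption A:** Near $t_0$, the functions $F$ and $G$ have continuous derivatives $f$ and $g$, and $f(t_0),g(t_0)>0$.

**Assumption L:** $|f(t)-f(t_0)|+|g(t)-g(t_0)|=O(|t-t_0|)$ as $t\to t_0$.

Let $\mathbb F_n$ and $\mathbb F_n^0$ maximize $L_n(F)=\prod_iF(T_i)^{\Delta_i}(1-F(T_i))^{1-\Delta_i}$ over all distribution functions and over $H_0$, respectively. The likelihood ratio statistic is $2\log\lambda_n=2\log\{L_n(\mathbb F_n)/L_n(\mathbb F_n^0)\}$. The score statistics are

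$$T_{n,j}=\sum_{i=1}^n\frac{\{\mathbb F_n(T_i)-\mathbb F_n^0(T_i)\}^2}{v_j(T_i)},\qquad v_1=\sigma^2,\quad v_2=\mathbb F_n(1-\mathbb F_n),\quad v_3=\mathbb F_n^0(1-\mathbb F_n^0),$$

with $0/0=0$.

**The Wald statistic:** Put $\gamma=f(t_0)/g(t_0)$, and let $\mathbb F_n(t_0)$ be the value of $\mathbb F_n$ at the last observation time before $t_0$. As in the simulations of BW, we treat $\gamma$ as known and set

$$W_n=n^{2/3}(\mathbb F_n(t_0)-\theta_0)^2\big/\{\mathbb F_n(t_0)(1-\mathbb F_n(t_0))\gamma/2\}^{2/3}.$$

## 3 Tail Theory Under the Null Hypothesis

Let $W$ be two-sided standard Brownian motion, $\mathbb X(t)=W(t)+t^2$ and $\mathbb Z=\operatorname{argmin}\mathbb X$. Let $g_{1,1}$ be the slope of the greatest convex minorant (GCM) of $\mathbb X$. To form $g^0_{1,1}$, take the GCM on each half-line separately, and truncate its slope above at $0$ on the left and below at $0$ on the right. Under $H_0$ and Assumption A, Theorem 3.1 of BW gives

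$$T_{n,j}\to_d\mathbb T=\int(g_{1,1}-g_{1,1}^0)^2,\qquad 2\log\lambda_n\to_d\mathbb D=\int\{g_{1,1}^2-(g_{1,1}^0)^2\},\qquad W_n\to_d4\mathbb Z^2 .$$

Define
$$\kappa_T=1+\frac2{\sqrt3}=2.1547\ldots,\qquad \kappa_D=1.7024\ldots,$$
where $\kappa_D$ is the root in $(1,\infty)$ of $3(\kappa-1)^2(\kappa+1)=4$. From now on, $(S_n,\mathbb S,\kappa)$ stands for either $(T_{n,j},\mathbb T,\kappa_T)$, with $j\in\{1,2,3\}$, or $(2\log\lambda_n,\mathbb D,\kappa_D)$. Put
$$\mathcal R_n(x)=P(S_n>x)/P(\mathbb S>x).$$

**Theorem 3.1** *Suppose that $H_0$ and Assumption A hold, and fix $x_0>0$.*

*(i) If $x_0\le x_n=o(n)$, then $\sup_{x_0\le x\le x_n}x^{-1}|\log\mathcal R_n(x)|\to0$.*

*(ii) If Assumption L also holds, there are positive $c,C,n_0$, depending on $F,G,t_0,x_0$, such that*
$$|\log\mathcal R_n(x)|\le Cn^{-1/3}\{x^{4/3}+(\log n)^{13/3}\}\qquad(n\ge n_0,\ x_0\le x\le cn).$$
*In particular, $\mathcal R_n\to1$ uniformly on $[x_0,x_n]$ whenever $x_n=o(n^{1/4})$.*

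*(iii) The range $o(n^{1/4})$ is optimal. For every $c>0$ there are $F,G$ satisfying $H_0$, A and L such that, whenever $\log n\le x_n=o(n)$,*
$$\mathcal R_n(x_n)\ge\tfrac14\exp(c\,n^{-1/3}x_n^{4/3})\quad\text{for all large }n.$$

For fixed $x$, part (i) is the weak convergence proved by BW. The next theorem makes it explicit for growing $x$.

**Theorem 3.2** *As $x\to\infty$,*
$$x^{-1}\log P(\mathbb T>x)\to-\kappa_T/2,\qquad x^{-1}\log P(\mathbb D>x)\to-\kappa_D/2 .$$
*Moreover, $\liminf_{x\to\infty} x^{-1}\log P\{(1-b)\mathbb T+b\mathbb D>x\}\ge-\kappa_T/2$ for every real $b$.*

Under $H_0$ and Assumption A, the two theorems give

$$\log P(S_n>x_n)\sim-\kappa x_n/2\qquad\text{whenever }x_n\to\infty,\ x_n=o(n).\tag{3.1}$$

The last assertion of Theorem 3.2 says that no affine combination of $\mathbb T$ and $\mathbb D$ has a larger tail exponent than $\mathbb T$.

On numerical evidence, BW conjectured that $\mathbb D$ is stochastically smaller than $4\mathbb Z^2$. This is false. By Groeneboom (1989, Corollary 3.4),

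$$\log P(4\mathbb Z^2>x)\sim-x^{3/2}/12,\tag{3.2}$$

so $P(\mathbb D>x)>P(\mathbb T>x)>P(4\mathbb Z^2>x)$ for all large $x$.

## 4 Two Conjectures on Local Alternatives

Let $F,G$ satisfy $H_0$ and Assumption A. The local alternatives of BW are continuous distribution functions $F_n$ with the following property.

**B.** For some $c>0$, $F_n(t)=F(t)$ when $|t-t_0|\ge cn^{-1/3}$, and $n^{1/3}(F_n-F)(t_0+n^{-1/3}z)\to B(z)$ uniformly in $z$.

By Theorem 4.1 of BW, the statistics then converge in law to $\mathbb T_\phi$, $\mathbb D_\phi$ and $4\mathbb Z_\phi^2$. These are the same functionals as under $H_0$, evaluated at $\mathbb X+\phi$. Here $\phi(0)=0$ and $\phi'(t)=c_1B(c_2t)$, for positive constants $c_1,c_2$ determined by $F$ and $G$.

BW conjectured that these laws are continuous. They also conjectured that the limiting power exceeds the level $\alpha$ whenever $\phi'(0)\neq0$. The first conjecture holds and the second fails.

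**Theorem 4.1** *Let $F,G$ satisfy $H_0$ and Assumption A.*

*(i) Under* **B***, the laws of $\mathbb T_\phi$, $\mathbb D_\phi$ and $\mathbb Z_\phi^2$ are continuous.*

*(ii) For each score test and for the likelihood ratio test, and every sufficiently small $\alpha$, there are alternatives satisfying* **B** *with $\phi'(0)\ne0$ against which the test of asymptotic level $\alpha$ has limiting power below $\alpha/2$.*

## 5 Efficiency Under Intermediate Alternatives

We now let the level and the distance to the null tend to zero together, in the spirit of Wieand (1976) and Kallenberg (1983). Fix $F,G$ satisfying $H_0$ and Assumption A. Keep $G$ fixed, and consider continuous distribution functions $F_\eta$ with the following property.

**C.** As $\eta\downarrow0$, $\eta^{-1}\{F_\eta(t_0+\eta z)-\theta_0\}\to\psi(z)$ locally uniformly, where $\psi$ is continuous, $\psi(0)\ne0$ and $\psi(\pm\infty)=\pm\infty$.

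Examples are $F_\eta(t)=F(t-\eta)$, and the alternatives **B** with $B(0)\neq0$ and with $\eta$ in place of $n^{-1/3}$. Put
$$J=\int_{-\infty}^0(\psi\vee0)^2+\int_0^\infty(\psi\wedge0)^2\in(0,\infty).$$

The test based on $S_n$ rejects when $S_n>c_{n,\alpha}$. The critical value may be the upper $\alpha$-quantile of $\mathbb S$, or the exact upper $\alpha$-quantile of $S_n$ under $(F,G)$. Fix $\beta\in(0,1)$. Let $N_S$ be the least $N$ such that the power against $F_\eta$ is at least $\beta$ for all $n\ge N$. Define $N_W$ in the same way for the Wald test, with critical values taken from $4\mathbb Z^2$.

**Theorem 5.1** *Under Assumption A and* **C***, as $(\alpha,\eta)\to(0,0)$ in any manner,*
$$N_S\sim\frac{2\sigma^2\log(1/\alpha)}{\kappa\,g(t_0)J\,\eta^3},\qquad N_W\sim\frac{6\sigma^2\gamma\log(1/\alpha)}{|\psi(0)|^3\eta^3}.$$
*Hence, for each of the three score tests and either choice of critical values,*
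$$\frac{N_{\rm LR}}{N_{\rm score}}\to\frac{\kappa_T}{\kappa_D}=1.2656\ldots$$

This limit does not depend on $F,G,\theta_0,\beta$ or $\psi$. It does not conflict with the optimality theorem of Bahadur (1967), where the level is maximized over the null hypothesis. Here, as in BW, the level refers to a fixed smooth null distribution.

The comparison with the Wald test does depend on the shape:
$$N_W/N_S\to3\kappa f(t_0)J/|\psi(0)|^3.$$
For shifts this limit is $\kappa$. For the shape $B(z)=0.9f(t_0)(c-|z|)_+$ simulated by BW it is $\kappa/1.9$, which is about $1.13$ for the score tests and $0.90$ for the likelihood ratio test.

## 6 Conclusions

Under Assumption A, the limit laws $\mathbb T$ and $\mathbb D$ give logarithmically correct tail probabilities at all diverging thresholds of order $o(n)$. Under Assumption L the probabilities themselves are asymptotically correct up to the optimal order $o(n^{1/4})$.

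Against the alternatives **C**, the score and likelihood ratio statistics grow at the same speed, but the score statistics have the lighter null tail. At small levels they therefore need about 21% fewer observations. We do not claim an ordering of the powers at a fixed level or against a fixed alternative.

## 7 Proofs

We combine strong approximation, as in Gao, Xiong and Zhao (2018), with localization and anti-concentration, as in Han and Kato (2022). The functions $M_\pm$ below are integrated one-sided forms of the inverse process of Groeneboom (1985). The main new steps are Lemmas 7.1 and 7.3.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\theta_0$ and $\gamma$ and may change from line to line. We write $\iota(z)=z$.

**Paths.** A *path* is a continuous function $y$ on a closed interval $I$ having $0$ in its interior, with $y(0)=0$ and with $y(z)/|z|\to\infty$ at any infinite end. Let $\ell$ and $r$ be the slopes of its GCMs on $I_-=I\cap(-\infty,0]$ and $I_+=I\cap[0,\infty)$. Define
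$$M_-(u)=\max_{z\in I_-}\{uz-y(z)\}=\int_{I_-}(\ell-u)_+,\qquad M_+(u)=\max_{z\in I_+}\{uz-y(z)\}=\int_{I_+}(u-r)_+ .$$
Both functions are convex and nonnegative. Their difference $H=M_--M_+$ is nonincreasing and runs from $+\infty$ to $-\infty$. Let $a=a(y)$ be the zero of $H$ closest to $0$.

A line of slope $a$ supports both halves of $y$. So the GCM of $y$ on $I$ has slope $q=\ell\wedge a$ on $I_-$ and $q=r\vee a$ on $I_+$. Put $q^0=\ell\wedge0$ on $I_-$ and $q^0=r\vee0$ on $I_+$, and let $\mathcal S$ be either
$$\mathcal T(y)=\int(q-q^0)^2\qquad\text{or}\qquad\mathcal D(y)=\int\{q^2-(q^0)^2\}.$$
Reflection $y\mapsto y(-\cdot)$ preserves $\mathcal S$ and changes the sign of $a$. Put $\mathcal S^+=\mathcal S\,1\{a>0\}$. When $a\ge0$,

$$\mathcal S(y)=\int_{I_-}(\ell\wedge a)_+^2+\int_{I_+}\rho(a,r),\qquad\rho_T(a,r)=(a-r_+)_+^2,\quad\rho_D(a,r)=(a^2-r_+^2)_+ .\tag{7.1}$$

In particular $\mathcal T\le\mathcal D$. For almost every $u$, the sets $\{\ell>u\}$ and $\{r<u\}$ have lengths $-M_-'(u)$ and $M_+'(u)$. Fubini's theorem and integration by parts therefore turn (7.1) into

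$$\mathcal D(y)=2\int_0^aH,\qquad\mathcal T(y)=\Phi(a),\qquad\Phi(b)=2\int_0^b\{M_-(u)-M_-(b)+M_+(u)-M_+(0)\}\,du.\tag{7.2}$$

These formulas allow us to localize. Suppose that $I\supset[-K,K]$ and that, for some $A>0$,

$$y(z)\ge A|z|\ \text{ for }|z|\ge K,\qquad H(A)<0<H(-A)\ \text{ for the restriction of $y$ to }[-K,K].\tag{7.3}$$

Restriction to $[-K,K]$ then leaves $M_\pm$ unchanged on $[-A,A]$, so it leaves $a$ and $\mathcal S$ unchanged.

**The Brownian path.** By Fernique's theorem there is $R\ge1$ such that, for all $\Lambda\ge1$,
$$P\{|W(z)|\le R\sqrt\Lambda\,(|z|^{1/3}\vee|z|)\text{ for all }z\}\ge1-e^{-\Lambda}.$$
Fix $A=3R+8$ and $K=A+R+2/\sigma$. Write $\|\cdot\|$ for the supremum norm on $[-K,K]$, and let $\mathcal E$ be the closed set of paths on $[-K,K]$ with $|y(z)-z^2|\le R(|z|^{1/3}\vee|z|)$. For a path on $[-K,K]$,

$$|y(z)-z^2|\le(R+2)(1+|z|)\ \text{ for all }z\quad\Longrightarrow\quad H(A)<0<H(-A).\tag{7.4}$$

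Indeed, $M_-(A)\le R+2$ and $M_+(A)\ge A-y(1)\ge R+3$, and the other inequality follows by reflection.

The process $\Lambda^{-2/3}\mathbb X(\Lambda^{1/3}z)$ has the law of $z^2+\Lambda^{-1/2}W(z)$, and $\mathcal S$ takes the value $\mathbb S/\Lambda$ on it. Let $Y$ be its restriction to $[-K,K]$. By (7.3) and (7.4),

$$P\{Y\in\mathcal E,\ \mathbb T=\Lambda\mathcal T(Y),\ \mathbb D=\Lambda\mathcal D(Y)\}\ge1-e^{-\Lambda}.\tag{7.5}$$

For smooth $\chi$, define $\langle\chi,y\rangle=\int_{-K}^K\chi(z)\,d(y(z)-z^2)$ by integration by parts. This is continuous in $y$. For smooth $k$ with $k(0)=0$, the Cameron–Martin formula reads

$$P(Y+k\in\mathcal A)=E\Big[\exp\Big\{\Lambda\langle k',Y\rangle-\frac\Lambda2\int k'^2\Big\};\,Y\in\mathcal A\Big].\tag{7.6}$$

**Lemma 7.1** *(a) For paths $y,\tilde y$ on a common compact interval,*
$$|\mathcal S(y)-\mathcal S(\tilde y)|\le12\,(|a(y)|\vee|a(\tilde y)|)\,\sup|y-\tilde y|.$$

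*(b) If $y\in\mathcal E$, $0<\xi\le1$ and $\mathcal S^+(y)\ge\xi/2$, then $\mathcal S^+(y+s\iota)\ge\mathcal S^+(y)+c\,\xi^3s$ for all $s\ge0$.*

**Proof.** (a) Let $\epsilon=\sup|y-\tilde y|$, so that $|M_\pm-\tilde M_\pm|\le\epsilon$. By symmetry it suffices to show that $\mathcal S(y)\le\mathcal S^+(\tilde y)+12a\epsilon$ when $a=a(y)>0$. For $\mathcal D$ this follows from (7.2), since $\mathcal D^+(\tilde y)=2\int_0^\infty\tilde H_+$.

For $\mathcal T$, convexity of $M_+$ gives, for almost every $b>0$,
$$0\le\Phi'(b)=-2bM_-'(b)+2\{M_+(b)-M_+(0)\}\le-2bH'(b).$$
Take $b=a\wedge a(\tilde y)_+$. Either $b=a$ or $\tilde H(b)\le0$, so $H(b)\le2\epsilon$. Hence $\Phi(a)\le\Phi(b)+4a\epsilon$. Finally, $\Phi(b)\le\tilde\Phi(b)+8a\epsilon\le\mathcal T^+(\tilde y)+8a\epsilon$.

(b) Adding $s\iota$ adds $s$ to each of $\ell$, $r$ and $a$, and $\rho(a+s,r+s)$ is nondecreasing in $s$. So (7.1) gives
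$$\mathcal S^+(y+s\iota)\ge\mathcal S^+(y)+2sQ,\qquad Q=\int_{I_-}(\ell\wedge a)_+=M_-(0)-M_-(a).$$
Let $z^*\le0$ attain $M_-(a)$. Then $M_-(0)\ge-y(z^*)=M_-(a)+a|z^*|$, so $|z^*|\le Q/a$. Since $y\in\mathcal E$, it follows that $M_-(a)\le-y(z^*)\le RK(Q/a)^{1/3}$. Using $a\le A$,
$$\xi/2\le\mathcal D(y)\le2aM_-(0)\le2AQ+2RKA^{2/3}Q^{1/3}.$$
Thus $Q\ge c\xi^3$. □

**Lemma 7.2** *Let $\pi(\xi)=P\{\mathcal S(Y)>\xi\}$. For $\Lambda\ge1$, $0<\xi\le1$ and $0<\epsilon\le c\xi^3$,*
$$\pi(\xi-\epsilon)\le\exp(C\Lambda\epsilon/\xi^3)\,\pi(\xi+\epsilon)+2e^{-\Lambda}.$$

**Proof.** By reflection, $\pi(\xi)=2P\{\mathcal S^+(Y)>\xi\}$ for $\xi>0$. Let $\mathcal A=\{y\in\mathcal E:\mathcal S^+(y)>\xi-\epsilon\}$. By Lemma 7.1(b), with $s=C\epsilon/\xi^3\le1$ we have $\mathcal A+s\iota\subset\{\mathcal S^+>\xi+\epsilon\}$. Since $|\langle1,y\rangle|\le2RK$ on $\mathcal E$, formula (7.6) gives
$$\tfrac12\pi(\xi+\epsilon)\ge P(Y-s\iota\in\mathcal A)\ge e^{-C\Lambda s}P(Y\in\mathcal A)\ge e^{-C\Lambda s}\{\tfrac12\pi(\xi-\epsilon)-e^{-\Lambda}\}.\qquad\square$$

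**The extremal paths.** Let $\mathcal I(y)=\int_{-K}^K(y'-2z)^2$, with value $\infty$ if $y$ is not absolutely continuous. Define constants $\mu,v_L$ and a function $r^*$ of $v\ge0$ as follows.

- For $\mathcal T$, put $\mu=\sqrt\kappa$, $v_L=\mu-1$, $v_R=(\mu-1)^2/2$ and $r^*(v)=(1\vee v)\,1\{v>v_R\}$.
- For $\mathcal D$, put $\mu=\kappa$, $v_L=(\kappa-1)/2$ and $r^*(v)=v\vee\frac{v+\kappa}{1+\kappa}$.

In both cases $2\mu v_L=\mu^2-2\mu+\kappa$ and $1/3<v_L\le\mu-1<1$. Put $\ell^*(v)=\mu1\{v<v_L\}-v$. For $0<a\le K$, let $y_a$ be the path on $[-K,K]$ with slope $a\ell^*(2|z|/a)$ for $z<0$ and $ar^*(2z/a)$ for $z>0$.

**Lemma 7.3** *If $y$ is a path on $[-K,K]$ with $0<a(y)\le K$, then $\mathcal I(y)\ge\kappa\mathcal S(y)$, with equality exactly when $y=y_{a(y)}$. Moreover $a(y_a)=a$ and $\mathcal S(y_a)=c_Sa^3$ for a constant $c_S>1/6$.*

**Proof.** Assume $\mathcal I(y)<\infty$. On each half of the interval, the GCM slope is the $L_2$ projection of $y'$ onto the nondecreasing functions, and $2z$ is nondecreasing. So replacing $y'$ by $(\ell,r)$ strictly lowers $\mathcal I$, unless they already coincide. It changes neither $a$ nor $\mathcal S$. We may therefore assume $y'=(\ell,r)$.

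Change variables to $v=2|z|/a$, whose range contains $[0,2]$, and divide $\ell$ and $r$ by $a$. The relation $H(a)=0$ becomes

$$\int(\ell-1)_+\,dv=\int(1-r)_+\,dv.\tag{7.7}$$

By (7.1) and (7.7), $\mathcal I(y)-\kappa\mathcal S(y)=\frac{a^3}2\int(\varphi_L+\varphi_R)\,dv$, where
$$\varphi_L=(\ell+v)^2-\kappa(\ell\wedge1)_+^2-2\mu(\ell-1)_+,\qquad\varphi_R=(r-v)^2-\kappa\rho(1,r)+2\mu(1-r)_+ .$$
We minimize each integrand at fixed $v$.

*Left side.* The function $\varphi_L$ equals $(\ell+v)^2$ for $\ell\le0$, is strictly concave on $[0,1]$, and equals $(\ell+v-\mu)^2+2\mu(v-v_L)$ for $\ell\ge1$. Its minimum is therefore $-2\mu(v_L-v)_+$, which integrates to $-\mu v_L^2$.

*Right side for $\mathcal T$.* The function $\varphi_R$ is strictly decreasing for $r\le0$, is strictly concave on $[0,1]$, and equals $(r-v)^2$ for $r\ge1$. At $r=0$ it equals $(1-v)^2+2(v-v_R)$. Its minimum is thus $(1-v)_+^2-2(v_R-v)_+$. The left and right minima together integrate to
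$$\tfrac13-v_R^2-\mu v_L^2=\tfrac13-\tfrac14(\kappa-1)^2=0 .$$

*Right side for $\mathcal D$.* The function $\varphi_R$ is strictly decreasing for $r\le0$ and equals $(r-v)^2+\kappa(1-r)_+^2$ for $r\ge0$. Its minimum is $\kappa(1-v)_+^2/(1+\kappa)$. The two minima together integrate to
$$\frac\kappa{3(1+\kappa)}-\frac{\kappa(\kappa-1)^2}4=0 .$$

This proves the inequality. For almost every $v$ the unique minimizers are $\ell^*(v)$ and $r^*(v)$, so equality forces $y=y_a$.

Conversely, $y_a$ is convex on each half, and $(\ell^*,r^*)$ satisfies (7.7). For $\mathcal T$, both sides of (7.7) equal $(\mu-1)^2/2$. For $\mathcal D$, they equal $3(\kappa-1)^2/8$ and $1/\{2(1+\kappa)\}$, which agree by the definition of $\kappa_D$. Since both sides are positive, $a$ is the only zero of $H$. Hence $a(y_a)=a$ and equality holds. By (7.1), $\mathcal S(y_a)/a^3$ is a constant, and it is at least $v_L/2>1/6$. □

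**Proof of Theorem 3.2.** We use Schilder's theorem (Dembo and Zeitouni, 1998, Theorem 5.2.3). It states that, as $\Lambda\to\infty$, $Y$ satisfies the large deviation principle for $\|\cdot\|$, with speed $\Lambda$ and good rate function $\mathcal I/2$.

Take $\Lambda=8x$, $a^*=(8c_S)^{-1/3}<1$ and $y^*=y_{a^*}$. The functional $\mathcal S$ is continuous by Lemma 7.1(a), because $|a(y)|\le2\|y\|/K$. So is $\mathcal S^+$, since the sign of $a$ is that of $H(0)$.

By (7.4), Lemma 7.3 and reflection, $\mathcal I\ge\kappa/8$ on the closed set $\mathcal E\cap\{\mathcal S\ge1/8\}$. The open set $\{\mathcal S>1/8\}$ contains $y_a$ for $a>a^*$, and $\mathcal I(y_a)\to\kappa/8$ as $a\downarrow a^*$. The exceptional probability $e^{-8x}$ in (7.5) is negligible. Hence $x^{-1}\log P(\mathbb S>x)\to-\kappa/2$.

On the extremal paths for $\mathcal T$ we have $r\in\{0\}\cup[a,\infty)$, so $\mathcal D(y_a)=\mathcal T(y_a)$ by (7.1). The same lower bound therefore applies to $(1-b)\mathcal T+b\mathcal D$. □

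We record two consequences. First,

$$P(\mathbb S>x)\ge ce^{-2x}\qquad(x\ge0).\tag{7.8}$$

Second, a good rate function attains its infimum on a nonempty closed set. By the uniqueness in Lemma 7.3, the infimum of $\mathcal I$ over $\{y\in\mathcal E:\mathcal S^+(y)\ge1/8,\ \|y-y^*\|\ge\zeta\}$ thus exceeds $\kappa/8$ for every $\zeta>0$. So, with $\Lambda=8x\to\infty$,

$$\frac{P(Y\in\mathcal A_\zeta)}{P(\mathbb S>x)}\to\frac12,\qquad\mathcal A_\zeta=\{y\in\mathcal E:\mathcal S^+(y)>1/8,\ \|y-y^*\|<\zeta\}.\tag{7.9}$$

The same holds for the reflection of $\mathcal A_\zeta$.

**The data as a path.** Order the observation times outward from $t_0$ as $\cdots<T_{(-1)}<t_0<T_{(1)}<\cdots$, with indicators $\Delta_{(i)}$. For $m,\delta>0$, let $Y_n$ be the piecewise linear path with slope $(\Delta_{(i)}-\theta_0)/\delta$ on the $|i|$th interval of length $1/m$ on the corresponding side of $0$.

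By the GCM characterization of the two MLEs (Banerjee and Wellner, 2001), their values at the observation times are $\theta_0+\delta q$ and $\theta_0+\delta q^0$. We claim that, when $\delta|a(Y_n)|\le\sigma^2/2$,

$$S_n=\frac{m\delta^2}{\sigma^2}\,\mathcal S(Y_n)\,\{1+O(\delta|a(Y_n)|)\}.\tag{7.10}$$

Wherever $q\ne q^0$, both lie between $0$ and $a$, and $|q|\ge|q^0|$. This proves (7.10) for the score statistics.

For the likelihood ratio, each value of either MLE other than $\theta_0$ is the average of the indicators on its level set. Hence
$$\log\lambda_n=\sum_i\{\mathrm{kl}(\mathbb F_n(T_i))-\mathrm{kl}(\mathbb F_n^0(T_i))\},$$
where $\mathrm{kl}(\theta)$ is the Kullback–Leibler divergence of Bernoulli$(\theta)$ from Bernoulli$(\theta_0)$. Now (7.10) follows term by term from $\mathrm{kl}'(\theta_0+w)=w\sigma^{-2}\{1+O(|w|)\}$.

Let $\bar Y_n$ be the conditional mean of $Y_n$ given the observation times. It is convex, because the failure distribution function is nondecreasing. Hoeffding's exponential supermartingale shows that centered partial sums of independent Bernoulli variables ever exceed the line $k\mapsto bk+d$, where $b,d>0$, with probability at most $e^{-8bd}$. Hence, conditionally and for each $t>0$,

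$$P\{|Y_n(z)-\bar Y_n(z)|>t(1+|z|)\text{ for some }z\}\le4e^{-8t^2m\delta^2}.\tag{7.11}$$

Now assume $H_0$ and Assumption A. Near $u_0=G(t_0)$ put $p=F\circ G^{-1}$, and let $\omega(v)=\sup_{|u-u_0|\le v}|p'(u)-\gamma|$. Then $\omega(0+)=0$, and $\omega(v)=O(v)$ under Assumption L. Given $\Lambda\ge1$, choose
$$\delta=\Big(\frac{\gamma\sigma^2\Lambda}{2n}\Big)^{1/3},\qquad m=\frac{2n\delta}\gamma,\qquad\text{so that }m\delta^2=\sigma^2\Lambda .$$
Define $h$ on $[-K,K]$ by $h(0)=0$ and $h'(z)=\delta^{-1}\{p(u_0+2\delta z/\gamma)-\theta_0\}-2z$. Put
$$\epsilon_0=\delta(1+\Lambda^{-1}\log n),\qquad\epsilon=\epsilon_0+\omega(2K\delta/\gamma).$$
Note that $\|h\|\le C\epsilon$.

**Lemma 7.4** *There is $c_0>0$, depending on $F,G,t_0$, such that if $\epsilon\le c_0$, then for all $\xi$,*
$$P\{\mathcal S(Y+h)>\xi+C\epsilon_0\}-Ce^{-\Lambda}\le P(S_n>\Lambda\xi)\le P\{\mathcal S(Y+h)>\xi-C\epsilon_0\}+Ce^{-\Lambda}.$$
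*The same holds with $(Y,\epsilon)$ in place of $(Y+h,\epsilon_0)$.*

**Proof.** Every bound below holds outside an event of probability at most $Ce^{-\Lambda}$.

*Observation times.* Let $N(v)$ count the uniform variables $G(T_i)$ in $(u_0,u_0+v]$, and let $v_1=(K+1)m/n$. Apply Bernstein's inequality to $N(v_1)$, and then the Dvoretzky–Kiefer–Wolfowitz inequality given $N(v_1)$. This gives
$$\sup_{v\le v_1}|N(v)-nv|\le C\sqrt{m\Lambda}\le Cm\delta .$$
The left side of $u_0$ is treated in the same way. So there are at least $Km+1$ observations on each side, and $|G(T_{(i)})-u_0-i/n|\le C\delta^2$ for $0<|i|\le Km+1$.

Condition on observation times with these properties. For small $c_0$ we have $|p'|\le2\gamma$ on the relevant window, so

$$\|\bar Y_n-z^2-h\|\le C\delta.\tag{7.12}$$

The conditional standard deviations $\sigma_i$ of the corresponding indicators satisfy $|\sigma_i-\sigma|\le C\delta$.

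*Coupling.* We use the following case of the theorem of Sakhanenko (1984); see Zaitsev (2002, Theorem 1). Independent centered variables $V_i$ with $|V_i|\le1$ and variances $\sigma_i^2$ can be coupled with independent standard normal variables $Z_i$ so that
$$E\exp\Big\{c\max_k\Big|\sum_{i\le k}(V_i-\sigma_iZ_i)\Big|\Big\}\le1+\Big(\sum_i\sigma_i^2\Big)^{1/2},$$
where $c$ is an absolute constant.

Apply this independently to the first $\lceil Km\rceil$ centered indicators on each side. The error in the partial sums is at most $C(\Lambda+\log n)$. Replacing $\sigma_i$ by $\sigma$ adds at most $C\delta\sqrt{m\Lambda}\le C\Lambda$, by Lévy's maximal inequality. Interpolating with independent Brownian bridges adds at most $C(\Lambda+\log n)^{1/2}$.

Divide by $m\delta=\sigma^2\Lambda/\delta$ and use (7.12). We obtain a copy of $Y$ such that $Y\in\mathcal E$ and $\|Y_n-Y-h\|\le C\epsilon_0$.

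*Localization.* For small $c_0$, (7.4) applies to $Y$, to $Y+h$ and to the restriction of $Y_n$. By (7.12) and convexity, $\bar Y_n(z)\ge(K-1)|z|$ for $|z|\ge K$. Then (7.11) with $t=1/\sigma$ gives
$$Y_n(z)\ge(K-1-2/\sigma)|z|\ge A|z|\qquad(|z|\ge K).$$
Thus (7.3) holds for $Y_n$, and $\mathcal S(Y_n)\le2KA^2$. By (7.10) and Lemma 7.1(a),
$$|S_n/\Lambda-\mathcal S(Y+h)|\le C\epsilon_0,\qquad|S_n/\Lambda-\mathcal S(Y)|\le C\epsilon .$$
The stated inequalities follow conditionally, and then by integration over the observation times. □

**Proof of Theorem 3.1.** Let $\Lambda\ge8x\vee1$ and $\xi=x/\Lambda$. Suppose that $\epsilon\le c_0\wedge c\xi^3$, with $c$ small. By Lemma 7.4 and (7.5), both $P(S_n>x)$ and $P(\mathbb S>x)$ lie between
$$\pi(\xi+C\epsilon)-Ce^{-\Lambda}\qquad\text{and}\qquad\pi(\xi-C\epsilon)+Ce^{-\Lambda}.$$
Lemma 7.2 then gives $P(S_n>x)\le e^\tau\{P(\mathbb S>x)+Ce^{-\Lambda}\}$, where $\tau=C\Lambda\epsilon/\xi^3\le\Lambda/4$. It also gives the same inequality with $S_n$ and $\mathbb S$ interchanged. By (7.8), $P(\mathbb S>x)\ge ce^{-\Lambda/4}$. So, once $\Lambda$ exceeds a constant,

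$$|\log\mathcal R_n(x)|\le C\epsilon\Lambda^4/x^3+Ce^{-\Lambda/2}.\tag{7.13}$$

(i) Take $\Lambda=Lx$, with $L$ large and fixed. Then $\xi=1/L$, and $\epsilon\to0$ uniformly for $x\in[x_0,x_n]$. By (7.13), the upper limit of the supremum in (i) is at most $Ce^{-Lx_0/2}/x_0$. Let $L\to\infty$.

(ii) Here constants may depend on $F,G,t_0,x_0$. Take $\Lambda=8x+\log n$, so that $\epsilon\le C(\Lambda/n)^{1/3}$. The condition on $\epsilon$ holds for large $n$ and $x_0\le x\le cn$ with $c$ small. Indeed, $\xi\ge1/9$ if $x\ge\log n$. Otherwise $\xi\ge x_0/(9\log n)$ and $\epsilon\le C(n^{-1}\log n)^{1/3}$. The right side of (7.13) is at most $Cn^{-1/3}\Lambda^{13/3}x^{-3}+Cn^{-1/2}$, which gives (ii).

(iii) Fix $\gamma>0$. Take $G$ uniform on $[0,2t_0]$, and choose $F$ so that $p(u_0+v)=\theta_0+\gamma v+\nu v^2$ for small $|v|$, where $\nu>0$ is chosen below. Then $h'(z)=4\nu\delta z^2/\gamma^2$. Let $\Lambda=8x_n$, so that $\epsilon_0\le2\delta$ and $\epsilon\to0$. By Lemmas 7.4 and 7.1(b), there is $C_1$, not depending on $\nu$ or $\zeta$, such that for large $n$
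$$P(S_n>x_n)\ge P(Y+h-C_1\delta\iota\in\mathcal A_\zeta)-Ce^{-\Lambda}.$$

Let $w=(y^*)'-2z$. We claim that $\int z^2w>0$. For $\mathcal D$, $w$ is nonnegative and not identically zero. For $\mathcal T$, in the variable $v$, the negative part contributes $v_R^4/4$. This is less than the contribution $\mu v_L^3/3$ of the left half.

Put $\chi(z)=4\nu z^2/\gamma^2-C_1$. Given $L>0$, choose $\nu$ so that $\langle\chi,y^*\rangle=\int\chi w\ge L+2$. Then choose $\zeta$ so that $\langle\chi,y\rangle\ge L+1$ on $\mathcal A_\zeta$. Formula (7.6) with $k'=\delta\chi$ gives, for large $n$,
$$P(S_n>x_n)\ge e^{L\Lambda\delta}P(Y\in\mathcal A_\zeta)-Ce^{-\Lambda}.$$
By (7.8) and (7.9), $\mathcal R_n(x_n)\ge e^{L\Lambda\delta}/4$ eventually. Since $\Lambda\delta$ is a fixed multiple of $n^{-1/3}x_n^{4/3}$ and $L$ is arbitrary, (iii) follows. □

**Proof of Theorem 4.1.** (i) Since $\phi'\in L_2$, the laws of $\mathbb X+\phi$ and $\mathbb X$ are equivalent. So we may take $\phi=0$. The minimizer $\mathbb Z$ is almost surely unique and has a density (Groeneboom, 1989), which settles the Wald case.

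By (7.1), $\mathbb S=0$ forces $a(\mathbb X)=0$. The minimum of $\mathbb X$ is then attained on both closed half-lines, an event of probability zero. For $x>0$ and $\Lambda\ge x\vee1$, let $\epsilon\downarrow0$ in Lemma 7.2 with $\xi=x/\Lambda$. Together with (7.5), this gives $P(\mathbb S=x)\le3e^{-\Lambda}$. Let $\Lambda\to\infty$.

(ii) The function $w=(y^*)'-2z$ is not even, since $w(0-)>a^*>w(0+)$. So there is a smooth odd $\chi$, supported in $(-K,K)$, with $\langle\chi,y^*\rangle<-1$. By oddness, $\langle\chi,y^*(-\cdot)\rangle$ has the same value. Adding a small smooth bump, we can arrange that $\chi(0)\ne0$ while keeping both values below $-1$.

Let $x$ satisfy $P(\mathbb S>x)=\alpha$. Put $\Lambda=8x$ and $\phi'(t)=\Lambda^{-2/3}\chi(\Lambda^{-1/3}t)$. For small $\alpha$ the corresponding $B$ has $\sup|B'|<f(t_0)$. Therefore $F_n(t)=F(t)+n^{-1/3}B(n^{1/3}(t-t_0))$ is a distribution function for large $n$, and it satisfies **B**. By (i) and the Cameron–Martin formula, the limiting power is
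$$E[L;\,\mathbb S>x],\qquad L=\exp\Big\{\langle\chi,Y\rangle-\frac1{2\Lambda}\int\chi^2\Big\}.$$

The moment $EL^2$ is bounded. By the Cauchy–Schwarz inequality and (7.8), the exceptional event in (7.5) contributes $O(e^{-4x})=o(\alpha)$. On $\mathcal E$, $L$ is uniformly bounded. Hence (7.9) shows that the ratio of the limiting power to $\alpha$ tends, as $\alpha\to0$, to
$$\tfrac12\big(e^{\langle\chi,y^*\rangle}+e^{\langle\chi,y^*(-\cdot)\rangle}\big)<e^{-1}<\tfrac12.\qquad\square$$

**Proof of Theorem 5.1.** We first show that, under $F_\eta$ and along any sequence with $\eta\to0$ and $n\eta^3\to\infty$,

$$\frac{S_n}{n\eta^3}\to_p\frac{g(t_0)J}{\sigma^2},\qquad\frac{W_n^{3/2}}{n\eta^3}\to_p\frac{2|\psi(0)|^3}{\sigma^2\gamma}.\tag{7.14}$$

The function $\psi$ is nondecreasing, so $\Psi(z)=\int_0^z\psi$ is a convex path. Its function $H$ has the single zero $\psi(0)$, and (7.1) gives $\mathcal T(\Psi)=\mathcal D(\Psi)=J$. For this proof take $A=|\psi(0)|+1$, and choose $K\ge1$ with $\Psi(\pm K)\ge(A+3)K$.

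Form $Y_n$ with $\delta=\eta$ and $m=n\eta g(t_0)$. Since $m\to\infty$ and $g$ is continuous at $t_0$,
$$\max_{0<|i|\le Km+1}\big|(T_{(i)}-t_0)/\eta-i/m\big|\to_p0 .$$
Condition **C** then gives $\|\bar Y_n-\Psi\|\to_p0$. Since $m\delta^2\to\infty$, (7.11) gives $\|Y_n-\Psi\|\to_p0$.

Condition (7.3) holds for $\Psi$. By convexity of $\bar Y_n$ and (7.11) with $t=1$, it holds for $Y_n$ with probability tending to one. Thus $a(Y_n)\to_p\psi(0)$, and $\mathcal S(Y_n)\to_pJ$ by Lemma 7.1(a). The first limit in (7.14) now follows from (7.10).

For the second limit, note that $\eta^{-1}(\mathbb F_n(t_0)-\theta_0)=\ell(0-)\wedge a(Y_n)$. For each $u<\psi(0)$, the quantity $M_-(u)$ is positive for $\Psi$. It is therefore positive for $Y_n$ with probability tending to one, and this forces $\ell(0-)>u$. So $\eta^{-1}(\mathbb F_n(t_0)-\theta_0)\to_p\psi(0)$, which proves (7.14).

Let $N^*$ be the claimed equivalent of $N_S$. Consider any sequence with $\alpha,\eta\to0$ and $n\ge N^*/2$. Along it, $n\eta^3\to\infty$ and $\log(1/\alpha)=o(n)$. Hence $c_{n,\alpha}\sim2\kappa^{-1}\log(1/\alpha)$. This follows from Theorem 3.2 for the asymptotic critical values, and from (3.1) for the exact ones. By (7.14),
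$$S_n/c_{n,\alpha}=(n/N^*)\{1+o_p(1)\}.$$
Fix $0<t<1/2$. Since the sequence was arbitrary, the power tends to one uniformly over $n\ge(1+t)N^*$, and it tends to zero at $n=\lfloor(1-t)N^*\rfloor$. Therefore $N_S\sim N^*$. The same argument applied to $W_n^{3/2}$, using (3.2), gives the formula for $N_W$. □
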